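# The Minimal MISE of the Cubic Histospline over All Partitions

Claude

*Autonomous unpublished manuscript*

### — Histogram Smoothing with Unequal Bins —

## Abstract

A histospline smooths a histogram while preserving the area of every bin. For equal bins of width $h$, Saito and Sagae (2021) gave the asymptotic mean integrated squared error (AMISE) of the cubic histospline as $\frac{5\sqrt3+3}{10nh}+\frac{R(f''')}{30240}h^6$. We remove the restriction to equal bins, working on $[0,1]$ with natural end conditions.

First, we derive the AMISE for every odd degree $m\ge3$, for densities in $C^m[0,1]$ and slowly varying bin widths, under a condition at the endpoints. Second, for cubic splines and $f\in C^3[0,1]$, we prove lower bounds for the variance and the bias that have the same two constants and need no regularity of the partition. It follows that the smallest MISE over all nonrandom partitions is

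$$\Bigl(K_3\int_0^1 f^{6/7}|f'''|^{2/7}+o(1)\Bigr)n^{-6/7},\qquad K_3\approx0.394 .$$

A partition selected from the data does asymptotically at least as well. The constant never exceeds the one given by the equal-bin formula. If $f'$ is nonzero at an endpoint, equal bins cannot do better than order $n^{-3/4}$, so the rate itself improves.

**Keywords:** histospline, unequal bins, MISE, optimal partition

## 1. Background and Purpose

The histogram is a step function, and spline smoothing is a classical way to remove its jumps. Boneva, Kendall and Stefanov (1971) and Schoenberg (1973a) introduced the histospline. Lii and Rosenblatt (1975) studied its bias and variance in the cubic case. Minnotte (1998) obtained AMISE results of order $n^{-2p/(2p+1)}$ for histosplines of higher order $p$. Saito and Sagae (2021) identified the two cubic models with each other, computed the constants quoted above, and asked for an extension to higher degrees. These risk calculations concern equal bins.

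For the histogram itself, Kogure (1987) found the infimum of the MISE over all partitions. Barrow and Smith (1978) found the sharp error of best $L^2$ approximation by splines with free knots, which contains the same Bernoulli constant as our bias term. However, neither result determines the optimal histospline. The error of a histogram on one bin depends on that bin alone, and best approximation involves no variance. In a histospline every bin affects all the others, so some irregular pattern of widths might lower the constants.

We show that this does not happen for cubic splines, and thereby obtain the histospline counterpart of Kogure's theorem. The main results are Theorems 2 and 3. Theorem 1 supplies the matching upper bound in every odd degree; for equal bins it overlaps with the work above.

Section 2 defines the estimator, Section 3 states the results, and Section 4 proves them. Section 5 gives a numerical comparison.

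## 2. The Histospline on Unequal Bins

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$, distribution function $F$ and empirical distribution function $F_n$. A partition $\Delta$ has knots $0=x_0<\dots<x_N=1$ and bins $B_j=(x_{j-1},x_j]$ of widths $h_j$. Put $h(x)=h_j$ on $B_j$, and let $\bar f_j$ be the mean of $f$ on $B_j$. Partitions are nonrandom except in Corollary 3. We write $\|\cdot\|$ for the $L^2$ norm and $R(g)=\|g\|^2$.

Fix $m=2k-1\ge3$ and let $N\ge k$. The natural spline $S_\Delta G$ is the $C^{m-1}$ spline of degree $m$ that interpolates $G$ at the knots and whose derivatives of orders $k,\dots,2k-2$ vanish at $0$ and $1$. The histospline is

$$\hat f=(S_\Delta F_n)'. \tag{2.1}$$

Its MISE is the sum of the integrated variance IV and the integrated squared bias ISB. With $e=F-S_\Delta F$, we have $\mathrm{ISB}=\|e'\|^2$.

Let $L_j$ be the histospline with mean $1$ on $B_j$ and mean $0$ on the other bins. Then $\hat f$ is the average of $n$ independent functions, each equal to $L_j/h_j$ with probability $h_j\bar f_j$. Therefore

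$$n\,\mathrm{IV}=\sum_j\bar f_jv_j-\|E\hat f\|^2,\qquad v_j=\frac{\|L_j\|^2}{h_j}\ge1. \tag{2.2}$$

Note that $\sum_j\bar f_j=\int f/h$.

Let $b_l$ be the Bernoulli polynomials, and define

$$\Lambda_s(\omega)=\sum_{l\in\mathbb Z}\Bigl(\frac{\sin(\omega/2)}{\omega/2+\pi l}\Bigr)^s,\qquad V_m=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Lambda_{2m}}{\Lambda_{m+1}^2}\,d\omega,\qquad \beta_m=\frac{|b_{2m}(0)|}{(2m)!}.$$

Since $\Lambda_4=(2+\cos\omega)/3$ and $\Lambda_6=(16+13\cos\omega+\cos^2\omega)/30$,

$$V_3=\frac{5\sqrt3+3}{10},\qquad \beta_3=\frac1{30240}.$$

A sequence of partitions is *slowly varying* if $\max_jh_j\to0$ and $\max_j|h_{j+1}/h_j-1|\to0$.

## 3. Asymptotic Properties

**Theorem 1 (AMISE for unequal bins).** Let $f\in C^m[0,1]$ and let $\Delta_n$ be slowly varying. Assume one of the following:

- (E1) $f^{(l)}(0)=f^{(l)}(1)=0$ for $k-1\le l\le 2k-3$;
- (E2) $h_1^m+h_N^m=o(\int h^{2m})$.

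Then

$$\mathrm{IV}=(1+o(1))\frac{V_m}{n}\int\frac fh,\qquad \mathrm{ISB}=\beta_m\int h^{2m}(f^{(m)})^2+o\Bigl(\int h^{2m}\Bigr). \tag{3.1}$$

For $m=3$ and equal bins under (E1), this is the formula of Saito and Sagae. The next theorem places no restriction on the ratios of bin widths. Put

$$\omega_j=\Bigl(\frac{h_{j+1}-h_j}{h_{j+1}+h_j}\Bigr)^2\quad(j<N),\qquad\omega_N=0.$$

**Theorem 2 (Lower bounds for arbitrary partitions).** Let $m=3$ and $f\in C^3[0,1]$.

(i) There are an absolute constant $c_0>0$ and a constant $C_f$ such that, for every $n$ and every partition,

$$n\,\mathrm{IV}\ge\frac{5\sqrt3+3}{10}\int\frac fh+c_0\sum_j\bar f_j\omega_j-C_f. \tag{3.2}$$

(ii) Let $D$ be a compact subset of $\{x\in(0,1):f'''(x)\ne0\}$ and let $\varepsilon>0$. There is $\delta>0$ such that every partition with $\mathrm{ISB}\le\delta$ satisfies

$$\mathrm{ISB}\ge\frac{1-\varepsilon}{30240}\int_Dh^6(f''')^2. \tag{3.3}$$

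Now put $\gamma=2m/(2m+1)$ and

$$K_m=\gamma^{-1}V_m^{\gamma}(2m\beta_m)^{1-\gamma},\qquad J_m(f)=\int_0^1f^{\gamma}|f^{(m)}|^{2(1-\gamma)}.$$

**Theorem 3 (Minimal MISE).** For every odd $m\ge3$ and every density $f\in C^m[0,1]$,

$$\limsup_{n\to\infty}n^\gamma\inf_\Delta\mathrm{MISE}\le K_mJ_m(f).$$

For $m=3$ the limit exists, and

$$\lim_{n\to\infty}n^{6/7}\inf_\Delta\mathrm{MISE}=\frac76\Bigl(\frac{5\sqrt3+3}{10}\Bigr)^{6/7}5040^{-1/7}\int_0^1f^{6/7}|f'''|^{2/7}. \tag{3.4}$$

No condition at the endpoints is needed here. The minimum of the equal-bin AMISE is $K_mR(f^{(m)})^{1-\gamma}n^{-\gamma}$. Hölder's inequality gives $J_m(f)\le R(f^{(m)})^{1-\gamma}$, strictly unless $(f^{(m)})^2$ is a multiple of $f$.

**Corollary 1 (Form of optimal partitions).** Let $m=3$ and $f\in C^3[0,1]$. If $n^{6/7}\mathrm{MISE}\to K_3J_3(f)$ along $\Delta_n$, then $\sum_j\bar f_j\omega_j=o(n^{1/7})$, and

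$$n^{1/7}h(x)\to\bigl(5040\,V_3f(x)/f'''(x)^2\bigr)^{1/7}\quad\text{in measure on }\{ff'''\ne0\}.$$

**Corollary 2 (Loss of rate with equal bins).** Let $m=3$ and $f\in C^3[0,1]$, with $f'(0)\ne0$ or $f'(1)\ne0$. There is $c>0$ such that, for large $n$, every equal-bin partition has $\mathrm{MISE}\ge cn^{-3/4}$.

**Corollary 3 (Selection from the data).** For each odd $m\ge3$, the histospline $\tilde f$ of Section 4.6, constructed from the sample alone, satisfies

$$\limsup_{n\to\infty} n^\gamma E\|\tilde f-f\|^2\le K_mJ_m(f)$$

for every density $f\in C^m[0,1]$.

## 4. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the partition.

### 4.1. Theorem 1. Proof of the AMISE formula

Let $\mathcal N$ be the span of the B-splines $N_i$ of order $k$ with knots $x_i,\dots,x_{i+k}$, $0\le i\le N-k$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$. We use four known facts.

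(a) For $G\in C^k$, $(S_\Delta G)^{(k)}=\Pi G^{(k)}$ (de Boor 2001).

(b) The Gram matrix of the functions $(x_{i+k}-x_i)^{-1/2}N_i$ is banded, with spectrum in a compact subset of $(0,\infty)$ depending only on $k$ (de Boor 2001). The entries of its inverse are therefore at most $C\theta^{|i-j|}$ in modulus, with $C$ and $\theta<1$ depending only on $k$ (Demko 1977).

(c) A bounded $C^{m-1}$ spline of odd degree $m$ with knots $\mathbb Z$ that vanishes on $\mathbb Z$ is zero (Schoenberg 1973b).

(d) For $g\in C^k$, the quasi-interpolant $\tilde g$ of de Boor and Fix (1973) assigns to the B-spline with knots $t_0,\dots,t_k$ the coefficient

$$\sum_{l<k}(-1)^{k-1-l}\psi^{(k-1-l)}(\xi)g^{(l)}(\xi),\qquad\psi(t)=\frac1{(k-1)!}\prod_{i=1}^{k-1}(t_i-t),$$

where $\xi$ is any point of its support. With $k$-fold end knots and bounded ratios of adjacent widths, $|g-\tilde g|\le Ch_j^k$ on $B_j$.

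Slow variation gives $h_i/h_j\le(1+o(1))^{|i-j|}$. For large $n$, such ratios can be absorbed by increasing $\theta<1$. The error $G-S_\Delta G$ vanishes at the knots, and its $k$th derivative is $(I-\Pi)(G^{(k)}-u)$ for every $u\in\mathcal N$. Applying (b), and then Rolle's theorem on $k$ consecutive bins, we get

$$\sup_{B_i}|(G-S_\Delta G)'|\le Ch_i^{k-1}\sum_j\theta^{|i-j|}\sup_{B_j}|G^{(k)}-u|. \tag{4.1}$$

**Variance.** Take a smooth $G$ that is $0$ to the left of $B_j$ and $h_j$ to the right, with $|G^{(l)}|\le Ch_j^{1-l}$ for $l\le k$. Then $L_j=(S_\Delta G)'$, and (4.1) with $u=0$ gives $|L_j|\le C\theta^{|i-j|}$ on $B_i$. Hence $v_j$ and $E\hat f$ are bounded.

Let $j=j_n$ with $j\to\infty$ and $N-j\to\infty$, and rescale by $x=x_{j-1}+h_jt$. The rescaled knots tend to the integers. Every subsequence of the rescaled $L_j$ has a further subsequence converging in $L^2$ to an exponentially decaying spline $L$ of degree $m-1$ with $\int_l^{l+1}L=\delta_{l0}$. Fact (c), applied to a primitive of the difference of two such splines, shows that $L$ is unique.

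Expanding $L$ in cardinal B-splines gives

$$|\hat L(\omega)|=\Bigl|\frac{\sin(\omega/2)}{\omega/2}\Bigr|^m\Big/\Lambda_{m+1}(\omega),$$

so $v_j\to\|L\|^2=V_m$. Thus, for any $\varepsilon>0$, all but a bounded number of the $v_j$ are within $\varepsilon$ of $V_m$ when $n$ is large. Since $\sum\bar f_j\ge1/\max h_j\to\infty$, (2.2) gives the first formula in (3.1).

**Bias.** Apply (d) to $g=F^{(k)}$. For the $2k-2$ B-splines outside $\mathcal N$, take $\xi=0$ or $\xi=1$. Then $\psi(\xi)=0$, so their coefficients are bounded, and they vanish under (E1). Let $U$ be a $k$-fold primitive of the sum of these $2k-2$ terms. It is a spline of degree $m$ on $\Delta$.

Write $e=e_0+e_1$, where $e_0$ and $e_1$ are the interpolation errors of $F-U$ and $U$. Using (4.1) with $u=\tilde g-U^{(k)}$ and with $u=0$, respectively, we get

$$|e_0'|\le Ch_i^m\ \text{ on }B_i,\qquad \|e_1'\|^2\le C(h_1^m+h_N^m).$$

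Under (E1), $e_1=0$. So $\|e_1'\|^2=o(\int h^{2m})$ under either condition.

Rescale as before, along a subsequence with $x_{j-1}\to\xi$. The function $e_0$ differs from $F$ by a spline of degree $m$, and $|e_0|\le Ch_i^{m+1}$ on $B_i$. By Taylor's theorem, a further subsequence of $h_j^{-m-1}e_0(x_{j-1}+h_jt)$ converges locally in $C^1$. The limit is bounded, vanishes on $\mathbb Z$, and equals $f^{(m)}(\xi)t^{m+1}/(m+1)!$ plus a spline of degree $m$. By (c) it is

$$f^{(m)}(\xi)\,\frac{b_{m+1}(t-\lfloor t\rfloor)-b_{m+1}(0)}{(m+1)!}.$$

Since $\int_0^1(b_m/m!)^2=\beta_m$, we obtain

$$\int_{B_j}(e_0')^2=h_j^{2m+1}\bigl\{\beta_mf^{(m)}(x_j)^2+o(1)\bigr\}.$$

By slow variation, any fixed number of bins at either end contributes $o(\sum h_j^{2m+1})$. Summing over $j$ gives the second formula in (3.1). ∎

### 4.2. Theorem 2(i). Proof of the lower bound for the variance

An individual $v_j$ can be smaller than $V_3$. We show that the deficit is covered by a telescoping term. This device, used again in Section 4.3, is that of a storage function in control theory (Willems 1972).

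**Step 1. An exact expression for $v_j$.** Consider a quadratic on a bin of width $h$, with end values $a,b$ and mean $y$. Its end slopes are $-2(2a+b-3y)/h$ and $2(a+2b-3y)/h$, and its square has integral

$$h\Bigl\{y^2+\frac{(b-a)^2}{12}+\frac{(a+b-2y)^2}{20}\Bigr\}. \tag{4.2}$$

Put $t_i=h_{i+1}/h_i$ and $p_N=q_1=0$, and define recursively

$$\rho_i=\frac1{2+p_i},\qquad p_i=\frac{2-\rho_{i+1}}{t_i},\qquad\lambda_i=\frac1{2+q_i},\qquad q_{i+1}=t_i(2-\lambda_i).$$

The derivative $L_j'$ is continuous and vanishes at $0$ and $1$. By induction from the ends, $L_j(x_i)=-\rho_iL_j(x_{i-1})$ for $i>j$, and $L_j(x_{i-1})=-\lambda_iL_j(x_i)$ for $i<j$.

For $1<j<N$, the values $a=a_j=L_j(x_{j-1})$ and $b=b_j=L_j(x_j)$ satisfy

$$P:=3-a-2b=p_jb,\qquad Q:=3-2a-b=q_ja.$$

Solving these equations shows that $a,b,P,Q>0$. In particular $a,b<3/2$, and $\rho_j=b/(3-a)$, $\lambda_j=a/(3-b)$.

By (4.2) and backward induction, for $i>j$,

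$$\int_{x_{i-1}}^1L_j^2=L_j(x_{i-1})^2\,\frac{h_i}{2-\rho_i}\cdot\frac{8+z_i^+}{30},$$

where $z_N^+=1$ and

$$z_i^+=\varphi(\rho_i)+\kappa(\rho_i)z_{i+1}^+,\qquad\varphi(\rho)=\frac{6\rho^2}{1-2\rho},\qquad\kappa(\rho)=\frac{\rho^3(2-\rho)}{1-2\rho}. \tag{4.3}$$

The induction uses $1/p_i=\rho_i/(1-2\rho_i)$ and the fact that the braces in (4.2) equal $(2+\rho+2\rho^2)/15$ at $(a,b,y)=(1,-\rho,0)$.

Symmetrically, let $z_1^-=1$ and $z_i^-=\varphi(\lambda_i)+\kappa(\lambda_i)z_{i-1}^-$. With $A^+=b^2/p_j=b^3/P$ and $A^-=a^3/Q$,

$$v_j=1+\frac{(b-a)^2}{12}+\frac{(a+b-2)^2}{20}+\frac{A^+(8+z_{j+1}^+)+A^-(8+z_{j-1}^-)}{30}. \tag{4.4}$$

**Step 2. Separating a telescoping term.** Put

$$r=2-\sqrt3,\qquad\mu_*=\frac{3-\sqrt3}2,\qquad c_1=\frac{1-r^2}{120},\qquad c_2=\frac{r^2}{120}.$$

At $a=b=\mu_*$ we have $\rho_j=\lambda_j=r$ and $A^\pm=30c_1$. Also $\varphi(r)=1-r^2$ and $\kappa(r)=r^2$.

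Concavity of the logarithm in (4.3), with weights $1-r^2$ and $r^2$, gives

$$\frac{\log z_j^+}{120}\ge c_1\log\frac{\varphi(\rho_j)}{1-r^2}+c_2\log\frac{\kappa(\rho_j)}{r^2}+c_2\log z_{j+1}^+.$$

Combining this with $y\ge1+\log y$ at $y=A^+z^+_{j+1}/(30c_1)$, we get

$$\frac{A^+z_{j+1}^+}{30}\ge c_1+c_1\log\frac{A^+\varphi(\rho_j)}{30c_1(1-r^2)}+c_2\log\frac{\kappa(\rho_j)}{r^2}+\frac1{120}\log\frac{z_{j+1}^+}{z_j^+}. \tag{4.5}$$

The mirror image of (4.5) holds for $A^-z^-_{j-1}$.

Next put $X^+=(2-\rho_j)/p_j$ and $X^-=(2-\lambda_j)/q_j$, both of which equal $1$ at $a=b=\mu_*$. The recursions give

$$\log(X^+X^-)=\Theta_j-\Theta_{j-1},\qquad\Theta_j=\log\frac{t_j(2-\lambda_j)}{2-\rho_{j+1}}.$$

In terms of $a$ and $b$,

$$\varphi(\rho_j)=\frac{6b^2}{(3-a)P},\qquad\kappa(\rho_j)=\frac{b^3(3+Q)}{(3-a)^3P},\qquad X^+=\frac{b(3+Q)}{(3-a)P}.$$

Insert (4.5) and its mirror image in (4.4), and add and subtract $\frac18\log(X^+X^-)$. This yields

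$$v_j\ge H(a,b)+\Phi_j-\Phi_{j-1},\qquad\Phi_j=\frac{\Theta_j}8+\frac1{120}\log\frac{z_{j+1}^+}{z_j^-}, \tag{4.6}$$

where

$$H(a,b)=1+\frac{(b-a)^2}{12}+\frac{(a+b-2)^2}{20}+\frac4{15}\Bigl(\frac{b^3}P+\frac{a^3}Q\Bigr)+2c_1+\ell(a,b)-\ell(\mu_*,\mu_*),$$

$$\ell(a,b)=-\gamma_1\log(ab)+\gamma_2\log(PQ)+\gamma_3\log\{(3-a)(3-b)\}-\gamma_4\log\{(3+P)(3+Q)\}.$$

The coefficients are

$$\gamma_1=\tfrac18-5c_1-3c_2=\tfrac{3-\sqrt3}{15},\qquad\gamma_2=\tfrac18-2c_1-c_2=\tfrac{5-\sqrt3}{30},$$

$$\gamma_3=\tfrac18-c_1-3c_2=\tfrac{\sqrt3}{15},\qquad\gamma_4=\tfrac18-c_2=\tfrac{2+\sqrt3}{30}.$$

All four lie in $(0,\frac18)$, and $\gamma_3<\gamma_4$.

**Step 3. The minimum of $H$.** We claim that

$$H(a,b)\ge V_3+\tfrac3{80}\Gamma,\qquad\Gamma=(a-\mu_*)^2+(b-\mu_*)^2. \tag{4.7}$$

Write $a=\mu-d$, $b=\mu+d$ and $u=3(1-\mu)$. Then $|d|<\mu<1$ and $PQ=u^2-d^2$. Direct expansion gives

$$\frac{b^3}P+\frac{a^3}Q=\frac{2\mu^3u+6\mu(3-2\mu)d^2+2d^4}{PQ}\ge\frac{2\mu^3}u+\frac{6\mu d^2}{PQ}.$$

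Replacing $(\mu,\mu)$ by $(a,b)$ does not decrease the first or fourth term of $\ell$. For the other two terms, $\log y\ge1-1/y$ gives

$$\log\frac{PQ}{u^2}\ge-\frac{d^2}{PQ},\qquad\log\frac{(3-a)(3-b)}{(3-\mu)^2}\ge-\frac49d^2.$$

Hence

$$H(a,b)-H(\mu,\mu)\ge d^2\Bigl\{\frac13-\frac1{18}+\frac{8\mu/5-1/8}{PQ}\Bigr\}\ge\frac{d^2}4.$$

For the last inequality, the numerator is positive when $\mu\ge1/10$, and $PQ>7$ when $\mu<1/10$.

On the diagonal, $H(\mu,\mu)$ is a constant plus

$$\frac{(1-\mu)^2}5+\frac{8\mu^3}{45(1-\mu)}-2\gamma_1\log\mu+2\gamma_2\log(1-\mu)+2\gamma_3\log(3-\mu)-2\gamma_4\log(2-\mu).$$

Its second derivative is at least

$$\frac2{45}+\frac{16}{45(1-\mu)^3}-\frac1{4(1-\mu)^2}\ge\frac3{20}.$$

At $\mu_*$, the two rational terms have total derivative $(3+5\sqrt3)/15$, and the logarithmic terms have total derivative $-(3+5\sqrt3)/15$. So $\mu_*$ is the minimizer, and

$$H(\mu_*,\mu_*)=1+\frac r{10}+18c_1=V_3.$$

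Thus $H(a,b)\ge V_3+\frac3{40}(\mu-\mu_*)^2+\frac14d^2$, which implies (4.7).

Write $\Gamma_j$ for $\Gamma$ at $(a_j,b_j)$. The ratio $t_j=(2-\rho_{j+1})/p_j$ is a smooth function of $(a_j,b_j,a_{j+1},b_{j+1})$ near $(\mu_*,\dots,\mu_*)$, where it equals $1$. Since $\omega_j\le1$, there is an absolute $c_0\in(0,\frac12]$ with

$$c_0\omega_j\le\tfrac3{160}(\Gamma_j+\Gamma_{j+1})\qquad(1<j<N-1). \tag{4.8}$$

**Step 4. Summation.** The $\Phi_j$ need not be bounded, so we cut the sum at suitable indices. Call $j$ *good* if $3\le j\le N-3$ and $v_{j-1},v_j,v_{j+1},v_{j+2}\le10$.

For $1<i<N$ we have $b_i\ge\frac32\rho_i$, so (4.4) gives

$$v_i\ge\frac3{5p_i(2+p_i)^2},$$

and likewise with $q_i$. Also $p_iq_{i+1}\le4$. Hence, for good $j$, the numbers $p_j,p_{j+1},q_j,q_{j+1}$ and $t_j$ are bounded above and below by positive absolute constants. The same is then true of $z_{j+1}^+$ and $z_j^-$, from below by (4.3) and from above by (4.4). So $|\Phi_j|\le C$ at every good index.

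Put $w_j=v_j-V_3-c_0\omega_j\ge-1$. If $j_1\le j_2$ are good, (4.6)–(4.8) give $\sum_{j_1<j\le j_2}w_j\ge-C$.

Now take a run of consecutive indices containing no good index, and split it into groups of four, leaving at most three indices over. Each group not containing $1$ or $N$ includes an index with $v_i>10$, so its $w$-sum is positive. The sum over the run is therefore also at least $-C$.

Cutting any interval $I$ of indices at its first and last good index, we conclude that $\sum_{j\in I}w_j\ge-C$. Apply this to each component of $\{j:\bar f_j>y\}$ and integrate over $y>0$:

$$\sum_j\bar f_jw_j\ge-C\Bigl(\bar f_1+\sum_j|\bar f_{j+1}-\bar f_j|\Bigr)\ge-C(\|f\|_\infty+\|f'\|_\infty).$$

Finally, the diagonally dominant equations for the second derivatives of a natural cubic spline give $\|(S_\Delta F)''\|_\infty\le3\|f'\|_\infty$. Since $e'$ has a zero in every bin,

$$\|e'\|_\infty\le\|e''\|_\infty\le4\|f'\|_\infty \tag{4.9}$$

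for every partition. Hence $\|E\hat f\|$ is bounded, and (2.2) gives (3.2). ∎

### 4.3. Theorem 2(ii). Proof of the lower bound for the bias

**Step 1. An algebraic inequality.** For real $\alpha_0,\alpha_1$, put $y_0=1+2\alpha_0-\alpha_1$, $y_1=1+2\alpha_1-\alpha_0$ and

$$G=-(\alpha_0+\alpha_1)+2\alpha_0^2+\alpha_0\alpha_1+2\alpha_1^2+\alpha_0y_0|y_0|+\alpha_1y_1|y_1|.$$

We claim that

$$G\ge0,\qquad1+|\alpha_0|^3+|\alpha_1|^3\le C(1+G). \tag{4.10}$$

With $\sigma=\alpha_0+\alpha_1=y_0+y_1-2$ and $w=|y_0-y_1|$,

$$G=-\sigma+\tfrac54\sigma^2+\tfrac1{12}w^2+\tfrac13\bigl\{2|y_0|^3+2|y_1|^3+y_0y_1(|y_0|+|y_1|)\bigr\}-y_0|y_0|-y_1|y_1|.$$

The expression in braces is at least $|y_0|^3+|y_1|^3$, so the second claim follows from the first. For the first there are three cases.

*Case $y_0,y_1\le0$.* Here $\sigma<0$ and every term is nonnegative.

*Case $y_0,y_1\ge0$.* Expansion gives

$$G=\tfrac14\sigma^2(9+\sigma)+\tfrac5{12}w^2(1+\sigma).$$

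This is nonnegative for $\sigma\ge-1$. Otherwise $-2\le\sigma<-1$ and $w\le1$, so $G\ge\frac74-\frac5{12}$.

*Case $y_0y_1<0$.* With $s=\sigma+2$ we have $w\ge|s|$ and

$$G=-\sigma+\tfrac54\sigma^2+\tfrac1{12}w^2+ws(\tfrac23s-1)+\tfrac13w|y_0y_1|.$$

If $s\le\frac32$, then $G\ge\frac12+\frac1{12}w^2-\frac38w\ge\frac12-\frac{27}{64}$. If $\frac32<s\le2$, every term is nonnegative. If $s>2$, then $G\ge-\frac15+\frac13$. This proves (4.10).

**Step 2. Localization.** It suffices to consider a sequence of partitions with $\mathrm{ISB}\to0$. Choose $\eta>0$ so that the closed $3\eta$-neighborhood $D'$ of $D$ lies in $(0,1)$ and $|f'''|\ge c$ on $D'$. Let $\mathcal J$ index the bins whose closures meet the closed $\eta$-neighborhood of $D$, and put $\bar h=\max_{j\in\mathcal J}h_j$.

Each such bin contains an interval in $D'$ of length $l=\min(h_j,2\eta)$, on which $e''''=f'''$ has constant sign. Test $e'$ against the cubic Legendre polynomial of that interval and integrate by parts three times. This gives $\mathrm{ISB}\ge cl^7$. So eventually all these bins lie in $D'$, and

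$$\bar h^7\le C\,\mathrm{ISB}\to0. \tag{4.11}$$

On $D'$ define

$$\tau(x)=\exp\bigl(-\operatorname{dist}(x,D)/\sqrt{\bar h}\bigr),\qquad\Psi(x)=\frac{2\,\tau(x)\,e'(x)\,e''(x)\,|e''(x)|}{5\,|f'''(x)|}.$$

Across each bin in $\mathcal J$, both $\tau$ and $f'''$ change by a factor $1+o(1)$, uniformly in $j$.

**Step 3. One bin.** For $j\in\mathcal J$, put $\zeta_j=f'''(x_{j-1})$ and write $e(x_{j-1}+h_jt)=\zeta_jh_j^4u(t)/24$. Let $\alpha_0=-u'(0)$ and $\alpha_1=u'(1)$. Since $u(0)=u(1)=0$ and $u''''=24+o(1)$, we have $u=u_0+o(1)$ in $C^2[0,1]$, uniformly, where

$$u_0(t)=t^2(1-t)^2-\alpha_0t(1-t)^2-\alpha_1t^2(1-t).$$

This polynomial satisfies $u_0''(0)=2y_0$, $u_0''(1)=2y_1$ and

$$15\int_0^1(u_0')^2=\tfrac27-(\alpha_0+\alpha_1)+2\alpha_0^2+\alpha_0\alpha_1+2\alpha_1^2.$$

Substituting, and then using (4.10), we get

$$\begin{aligned}\tau(x_{j-1})\int_{B_j}(e')^2+\Psi(x_j)-\Psi(x_{j-1})&=\frac{\tau(x_{j-1})\zeta_j^2h_j^7}{8640}\Bigl\{\frac27+G+o(1)\bigl(1+|\alpha_0|^3+|\alpha_1|^3\bigr)\Bigr\}\\&\ge(1-o(1))\,\frac{\tau(x_{j-1})\zeta_j^2h_j^7}{30240}.\end{aligned} \tag{4.12}$$

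**Step 4. Summation.** The set $\mathcal J$ consists of a bounded number of runs of consecutive indices. The end knots of each run are at distance at least $\eta$ from $D$. At those knots, (4.9) and (4.11) give

$$|\Psi|\le C\exp\bigl(-\eta/\sqrt{\bar h}\bigr)=o(\bar h^7)=o(\mathrm{ISB}).$$

Also $\tau\le1$ everywhere, and $\tau=1-o(1)$ on the bins that meet $D$. Summing (4.12) over $\mathcal J$ therefore gives (3.3). ∎

### 4.4. Theorem 3 and Corollary 1. Proof of the minimal MISE

For $A,B\ge0$, elementary calculus gives

$$\inf_{y>0}\bigl(V_mA/y+\beta_mBy^{2m}\bigr)=K_mA^\gamma B^{1-\gamma}. \tag{4.13}$$

If $A,B>0$, the unique minimizer is $y=\{V_mA/(2m\beta_mB)\}^{1-\gamma}$.

**Upper bound.** For a polynomial $g$ that is positive on $[0,1]$, put

$$\psi_n(x)=n^{1-\gamma}g(x)+\frac{\log n}{x+1/n}+\frac{\log n}{1-x+1/n}.$$

Let $\Delta_n(g)$ have $N=\lceil\int\psi_n\rceil$ bins, each carrying the same integral of $\psi_n$. The last two terms refine the partition near the endpoints, at a cost of $O(\log^2n)$ bins.

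We have

$$|(1/\psi_n)'|\le n^{\gamma-1}\|g'/g^2\|_\infty+2/\log n\to0.$$

Hence $h\psi_n\to1$ uniformly and $\Delta_n(g)$ is slowly varying. Moreover $h_1,h_N=O(1/n)$, and $n^{1-\gamma}h\to1/g$ boundedly on $(0,1)$. So (E2) holds, and Theorem 1 gives

$$n^\gamma\,\mathrm{MISE}\to I(g):=\int\bigl\{V_mfg+\beta_m(f^{(m)})^2g^{-2m}\bigr\}. \tag{4.14}$$

Approximate $\{2m\beta_m((f^{(m)})^2+\varepsilon)/(V_m(f+\varepsilon))\}^{1-\gamma}$ uniformly by polynomials and let $\varepsilon\to0$. By (4.13), $\inf_gI(g)=K_mJ_m(f)$, even when $g$ is restricted to rational coefficients.

**Lower bound.** Let $m=3$, and take any sequence of partitions along which $n^{6/7}\mathrm{MISE}$ is bounded. Then $\mathrm{ISB}\to0$. Put $y_n=n^{1/7}h$. For every compact $D$ as in Theorem 2, that theorem gives

$$n^{6/7}\mathrm{MISE}\ge\int_D\Bigl\{\frac{V_3f}{y_n}+\beta_3(f''')^2y_n^6\Bigr\}+\frac{c_0}{n^{1/7}}\sum_j\bar f_j\omega_j-o(1). \tag{4.15}$$

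Apply (4.13) under the integral, and let $D$ increase to $\{x\in(0,1):f'''(x)\ne0\}$. This proves (3.4).

Suppose now that $n^{6/7}\mathrm{MISE}\to K_3J_3(f)$. The same argument shows that the second term of (4.15) tends to $0$. It also shows that the excess of the integrand over its pointwise minimum tends to $0$ in $L^1(D)$ for each $D$. On compact sets where $ff'''\neq0$, this excess is bounded away from $0$ whenever $y_n$ is bounded away from the minimizer in (4.13). Corollary 1 follows. ∎

### 4.5. Corollary 2. Proof of the loss of rate

By symmetry, suppose $f'(0)\ne0$. On $B_1$, $E\hat f$ has the form $a+bx^2$. Since $\min_{a,b}\int_0^1(t-a-bt^2)^2dt=1/192$, equal bins give

$$\mathrm{ISB}\ge\bigl(f'(0)^2/192+o(1)\bigr)N^{-3}\qquad(N\to\infty).$$

The ISB is also positive for each fixed $N$, so $\mathrm{ISB}\ge cN^{-3}$ for all $N$. By (3.2),

$$\mathrm{MISE}\ge cN^{-3}+(N-C_f)/n,$$

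and minimizing over $N$ proves the claim. ∎

### 4.6. Corollary 3. Proof for the partition selected from the data

We use the least-squares criterion of Rudemo (1982) with data splitting, as in Wegkamp (1999). Enumerate the polynomials with rational coefficients that are positive on $[0,1]$ as $g_1,g_2,\dots$. Set aside $n_0=\lceil n/\log n\rceil$ observations, and let $P_0$ be their empirical measure.

From the remaining observations, compute the histosplines $\hat f_l$ on $\Delta_{n-n_0}(g_l)$ for $l\le M=\lceil\log n\rceil$. Let $\tilde f$ be the one that minimizes $\|\hat f_l\|^2-2P_0\hat f_l$.

Let $Z$ be the norm of the functional $\phi\mapsto P_0\phi-\int\phi f$ on the span of the $\hat f_l$. Conditioning on the $\hat f_l$ and using an orthonormal basis, we get

$$EZ^2\le M\|f\|_\infty/n_0=o(n^{-\gamma}).$$

By the choice of $\tilde f$,

$$\|\tilde f-f\|^2\le\|\hat f_l-f\|^2+2Z\|\tilde f-\hat f_l\|.$$

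The triangle inequality then gives $\|\tilde f-f\|\le\|\hat f_l-f\|+2Z$. By (4.14), $\limsup n^\gamma E\|\tilde f-f\|^2\le I(g_l)$ for each fixed $l$. Taking the infimum over $l$ completes the proof. ∎

## 5. Numerical Comparison

Table 1 gives the ratio $J_3(f)/R(f''')^{1/7}$ for two densities satisfying (E1). This is the limiting ratio of the optimal MISE over all partitions to the optimal MISE with equal bins. The values come from closed forms, with $\mathrm B$ the beta function, and no simulation is involved.

**Table 1. Optimal partition relative to equal bins**

| Density | Exact ratio | Value |
|---|---|---|
| $30x^2(1-x)^2$ | $\frac12(15/8)^{6/7}\,3^{1/7}\,\mathrm B(9/14,19/7)$ | 0.77 |
| $1+\cos2\pi x$ | $2^{9/7}\pi^{-1}\,\mathrm B(3/2,9/14)$ | 0.90 |

For a density such as $e^x/(e-1)$, whose slope at the endpoints is nonzero, the ratio of the two optimal risks is $O(n^{-3/28})$ by Theorem 3 and Corollary 2.

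## 6. Conclusion and Discussion

For natural histosplines on $[0,1]$ we obtained three results.

1. The AMISE formula extends to slowly varying bins in every odd degree $m\ge3$, for $f\in C^m$ under (E1) or (E2).
2. For cubic splines and $f\in C^3$, irregular bins cannot asymptotically lower the constants $(5\sqrt3+3)/10$ and $1/30240$, in the sense of Theorem 2.
3. The minimal cubic MISE over all nonrandom partitions is given by (3.4), and this level can be reached without knowing $f$.

The lower bounds rest on inequalities specific to cubic splines. For $m\ge5$ we have shown that $K_mJ_m(f)$ is attainable, but not that it is optimal among all partitions. We have also not determined whether partitions depending on the data can do better than (3.4). These two questions are left for future work.

## References

1. Barrow, D. L. and Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* 36, 293–304.
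2. Boneva, L. I., Kendall, D. and Stefanov, I. (1971). Spline transformations: three new diagnostic aids for the statistical data-analyst. *J. Roy. Statist. Soc. B* 33, 1–70.
3. de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.
4. de Boor, C. and Fix, G. J. (1973). Spline approximation by quasiinterpolants. *J. Approx. Theory* 8, 19–45.
5. Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* 14, 616–619.
6. Kogure, A. (1987). Asymptotically optimal cells for a histogram. *Ann. Statist.* 15, 1023–1030.
7. Lii, K.-S. and Rosenblatt, M. (1975). Asymptotic behavior of a spline estimate of a density function. *Comput. Math. Appl.* 1, 223–235.
8. Minnotte, M. C. (1998). Achieving higher-order convergence rates for density estimation with binned data. *J. Amer. Statist. Assoc.* 93, 663–672.
9. Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* 9, 65–78.
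10. Saito, M. and Sagae, M. (2021). Asymptotic properties of histogram smoothing using a cubic spline function (in Japanese). *Human and Socio-Environmental Studies* 41, 49–62.
11. Schoenberg, I. J. (1973a). Splines and histograms. In *Spline Functions and Approximation Theory*, ISNM 21. Birkhäuser.
12. Schoenberg, I. J. (1973b). *Cardinal Spline Interpolation*. SIAM.
13. Wegkamp, M. H. (1999). Quasi-universal bandwidth selection for kernel density estimators. *Canad. J. Statist.* 27, 409–420.
14. Willems, J. C. (1972). Dissipative dynamical systems, Part I: General theory. *Arch. Rational Mech. Anal.* 45, 321–351.
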